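\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ab}{\bar\alpha}

\begin{document}
\title{Adaptation times of the Barker and Langevin algorithms\\ on sharply peaked targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Markov chain Monte Carlo has been observed to tune itself much faster with the Barker proposal than with the Langevin proposal. We prove a separation of this kind for the standard recursion that learns a global scale and a diagonal pre-conditioner, run without truncation or regularisation. The dimension is fixed, some coordinates of the target shrink by a common factor $\lambda\downarrow0$, and time is measured by the accumulated learning rate. No sampler can adapt in time less than $2\log(1/\lambda)-O(1)$. For every strongly log-concave target with bounded log-density Hessian and every fixed starting point, the Barker scheme attains this bound to first order and its moment estimates converge. This holds with probability arbitrarily close to one if the initial learning rate is small enough and the target acceptance rate is below one half. For a correlated bivariate Gaussian and a specified starting point, the Langevin algorithm needs time of order at least $\log^2(1/\lambda)$. The latter bound persists under a uniformly randomised step-size, so polynomial decay of the spectral gap does not ensure optimal adaptation.
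\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) algorithms depend on tuning parameters whose best values are determined by the unknown distribution of interest. It is therefore common to learn them during the run \citep{haario2001}. A popular recipe, Algorithm 4 of \citet{andrieu2008}, matches the shape of the proposal to a running estimate of the target covariance, and adjusts a global scale until a prescribed fraction of proposals is accepted. The time that this takes can dominate the cost of sampling.

\citet{livingstone2022} introduced the Barker proposal with this cost in mind. They shrank one coordinate of the target by a factor $\lambda$, keeping the tuning fixed, and showed that the spectral gap of the Barker scheme is of order $\lambda$ whereas that of the Metropolis-adjusted Langevin algorithm (MALA) is exponentially small. When optimally tuned the two methods scale in the same way with dimension \citep{vogrinc2023}. The main practical case for the new proposal was numerical: in four experiments it completed adaptation between 3 and 30 times sooner than MALA. This advantage is usually attributed to the behaviour of the spectral gaps (e.g.\ \citealp{vu2026}). Gaps describe chains that do not adapt, however, and we know of no theorem comparing the two adaptive algorithms.

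One obstacle is that even the stability of the recursion is hard to establish. General convergence results use containment conditions, reprojections or compact parameter sets \citep{roberts2007,andrieu2006,atchade2006}. Results without truncation typically keep the covariance estimate away from singularity \citep{saksman2010,vihola2011b,andrieu2015}. \citet{vihola2011a} removes the lower bound for the adaptive Metropolis algorithm in a one-dimensional setting, and when a fixed proposal is mixed in. Quantitative guarantees have recently been given for other procedures, which learn a pre-conditioner and then apply it \citep{hird2026} or learn it along a cooling schedule \citep{hofgard2026}.

In this article we analyse the recursion used in the experiments of \citet{livingstone2022}, within their asymptotic framework. Let the learning rate decay as $t^{-\kappa}$. In Section \ref{sec:adapt} we observe that any sampler then needs at least about $\{2(1-\kappa)\log(1/\lambda)\}^{1/(1-\kappa)}$ iterations to adapt. We prove that on a bivariate Gaussian, started with one coordinate at its conditional mode, MALA needs at least a constant times the \emph{square} of this number. Adaptation turns it into a slow form of coordinate descent. This also happens with the randomised step-sizes of \citet{grazzi2026}, which repair the spectral gap. In Section \ref{sec:barker} we show that the Barker scheme attains the universal lower bound, including its constant. The result covers all smooth strongly log-concave targets and all fixed starting points, and holds with high probability when the learning rate starts small and the target acceptance rate is below one half. It rests on a stability property of the Barker proposal that holds however its bounded step-sizes are adapted. Proofs are given in the supplement.

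\subsection{Basic setup and notation}

Let $\pi\propto e^{-U}$ be a density on $\R^d$, and let $|\cdot|$ denote the Euclidean norm. Given a point $x$ and step-sizes $s\in(0,\infty)^d$, draw $\xi\sim N(0,I_d)$. The Barker proposal sets, independently for each $i$,
\[
y_i=x_i+s_i\xi_i\ \text{ with probability }\ \frac1{1+e^{s_i\xi_i\partial_iU(x)}},\qquad y_i=x_i-s_i\xi_i\ \text{ otherwise.}
\]
The Langevin proposal sets
\[
y_i=x_i-\tfrac12h_i\partial_iU(x)+h_i^{1/2}\xi_i,\qquad h_i=Js_i^2 .
\]
Here $J=1$ gives MALA. Drawing $J$ uniformly on $(0,1)$ at every iteration gives \emph{randomised MALA}. Each proposal is accepted with its Metropolis--Hastings probability, computed conditionally on $J$. Positive constants $c$ and $C$ may change from line to line. They never depend on $\lambda$.

\section{Robustness of adaptation}\label{sec:adapt}

\subsection{Analytical framework}

Fix $\pi$ and $k\in\{1,\dots,d\}$. As in \citet{livingstone2022}, the target is
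\[
\pi^{(\lambda,k)}(x)=\lambda^{-k}\pi(x_1/\lambda,\dots,x_k/\lambda,x_{k+1},\dots,x_d).
\]
For $k<d$ it has heterogeneous scales, and for $k=d$ it mimics a posterior that concentrates as data accumulate. We write $r=\log(1/\lambda)$.

The algorithm starts from $X_0=x_0$, $\mu_0=0$, $V_{0,i}=1$ and $\sigma_0>0$, none of which depends on $\lambda$. Iteration $t$ uses the step-sizes $s_{t-1,i}=\sigma_{t-1}V_{t-1,i}^{1/2}$, accepts its proposal with probability $\alpha_t$, and then sets
\begin{equation}\label{eq:rec}
\begin{aligned}
\log\sigma_t&=\log\sigma_{t-1}+\gamma_t(\alpha_t-\ab),\\
\mu_t&=\mu_{t-1}+\gamma_t(X_t-\mu_{t-1}),\\
V_{t,i}&=V_{t-1,i}+\gamma_t\{(X_{t,i}-\mu_{t,i})^2-V_{t-1,i}\}.
\end{aligned}
\end{equation}
The learning rate is $\gamma_t=(t+t_0)^{-\kappa}$, where $\kappa\in(1/2,1)$ and $t_0\ge1$ are fixed. The experiments mentioned above take $\kappa=0.6$, with $\ab=0.57$ for MALA and $\ab=0.40$ for the Barker scheme.

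\subsection{Measure of performance}

Fix $\epsilon\in(0,1)$, and let $\mu_i^*$ and $V_i^*$ be the marginal means and variances of $\pi^{(\lambda,k)}$. The \emph{adaptation time} $T$ is the smallest integer such that
\[
|\mu_{t,i}-\mu_i^*|\le\epsilon (V_i^*)^{1/2}\quad\text{and}\quad|V_{t,i}/V_i^*-1|\le\epsilon\qquad\text{for all $i$ and all }t\ge T,
\]
with $T=\infty$ if there is none. It is convenient to measure time by the \emph{clock}
\[
\Gamma_t=\sum_{u=1}^t\gamma_u\sim\frac{t^{1-\kappa}}{1-\kappa}.
\]
The recursion forgets its initial values at unit rate on this clock, which gives a benchmark.

\begin{proposition}\label{prop:universal}
If $\pi$ has finite variances then, however the sequence $(X_t)$ is generated, $\Gamma_T\ge2r-C$.
\end{proposition}

\subsection{The Langevin algorithm}

\begin{condition}\label{cond:gauss}
We have $d=k=2$, $U(x)=(x_1^2+2\rho x_1x_2+x_2^2)/2$ with $0<|\rho|<1$, and $x_0=(1,-\rho)$.
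\end{condition}

\begin{theorem}\label{thm:mala}
Assume Condition \ref{cond:gauss}, and let $\ab\in(1/2,3/4]$, $t_0\ge1$ and $\eta\in(0,1/2)$. For both MALA and randomised MALA, with probability tending to one as $\lambda\downarrow0$,
\[
|X_t|/\lambda\ge\lambda^{-\eta}\qquad\text{for every $t$ such that}\qquad\Gamma_t\le\frac{(1-2\eta)\,r^2}{\log(1/|\rho|)},
\]
and $\Gamma_T$ exceeds the last quantity.
\end{theorem}

Throughout this period, then, the chain is many standard deviations from the mode. The cause is a feedback loop. Far from the mode a Langevin move in coordinate $i$ is proportional to $V_i$, so its contribution to the next variance estimate is proportional to $V_i^2$. Whichever coordinate is ahead quickly takes over, and the global scale shrinks to accommodate it. That coordinate reaches its conditional mode while the other is frozen. The recursion then spends a clock time of order $r$ forgetting the episode, after which the roles are exchanged. Each exchange reduces the distance to the mode only by the factor $|\rho|$.

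\begin{remark}
With fixed tuning, randomised MALA has spectral gap at least $c\lambda^2$ on this target \citep[Corollary 1 and Theorem 1]{grazzi2026}. The gap of the Barker scheme is at most $C\lambda^2$, since its stationary acceptance rate is at most of that order by Lemma \ref{lem:kernel}(i). Judged by spectral gaps, randomised MALA is here at least as robust as the Barker scheme.
\end{remark}

\section{Stability and adaptation results for the Barker proposal}\label{sec:barker}

\begin{condition}\label{cond:convex}
$U$ is twice continuously differentiable and $mI_d\preceq\nabla^2U\preceq MI_d$ for some $0<m\le M<\infty$.
\end{condition}

\subsection{Stability under arbitrary adaptation}

During adaptation the ratios between step-sizes can be as large as a power of $1/\lambda$. Some coordinates are then practically frozen, so no geometric drift condition holds uniformly over the kernels in use. The next result serves as a substitute. It needs no lower bound on the step-sizes and no restriction on how quickly they change.

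\begin{proposition}\label{prop:stable}
Assume Condition \ref{cond:convex}. Run the Barker scheme on $\pi$, choosing the step-sizes at each iteration as any function of the past with values in $(0,\bar s]^d$, where $\bar s\ge1$. There is $C=C(d,m,M)$ such that, for all $L\ge1$ and $N\ge1$,
\[
\PP\Big(\max_{t\le N}U(X_t)>U(X_0)+CL^2\bar s^2\Big)\le CNe^{-L}.
\]
\end{proposition}

The Lyapunov function in the proof is built from all the partial minima of $U$. It is almost flat in any coordinate that is close to its conditional mode. A geometric device of this kind was used for the Skorokhod problem by \citet{dupuis1991}.

\subsection{The adaptation time}

\begin{theorem}\label{thm:barker}
Assume Condition \ref{cond:convex}, and fix $k$, $x_0$, $\sigma_0$, $\kappa$ and $\ab\in(0,1/2)$. For every $\delta>0$ there is $t_*$ such that, for each fixed $t_0\ge t_*$ and all sufficiently small $\lambda$, the adaptive Barker scheme satisfies the following with probability at least $1-\delta$:
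\begin{enumerate}
\item[(i)] $\Gamma_T\le2r+r/\log r$;
\item[(ii)] $\mu_t\to\mu^*$ and $V_t\to V^*$ as $t\to\infty$, and $\sigma_t$ eventually remains in a compact subset of $(0,\infty)$ that does not depend on $\lambda$.
\end{enumerate}
\end{theorem}

On this event Proposition \ref{prop:universal} gives
\[
T=(1+o(1))\{2(1-\kappa)\log(1/\lambda)\}^{1/(1-\kappa)}.
\]
The leading term is the same for all $\pi$, $d$, $k$ and $x_0$, although $t_*$ and the range of $\lambda$ depend on them. Feeding independent draws from the target into \eqref{eq:rec} would not improve it. When $k<d$ the variance estimates of the wide coordinates shrink along with the others at first, and part of the proof is to show that they recover.

Both theorems apply under Condition \ref{cond:gauss}, with the same starting values and learning rate. For $\kappa=0.6$ the Barker scheme adapts in order $\log^{5/2}(1/\lambda)$ iterations, while both Langevin schemes need order at least $\log^{5}(1/\lambda)$.

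\section{Discussion}

We have shown that the Barker proposal can adapt faster than the Langevin proposal by an unbounded factor, and that in the framework considered its adaptation time is optimal to first order. The proofs point to a feature other than the spectral gap. The length of a Barker move is proportional to its step-size whatever the gradient, so the variance estimates do not feed back quadratically.

The results have several limitations. The dimension is fixed and there are at most two groups of scales, so we make no claim about coordinates that shrink at many different rates, nor about the speed-up at moderate $\lambda$. Theorem \ref{thm:barker} requires a large offset $t_0$. Theorem \ref{thm:mala} concerns a particular starting point and comes with no matching upper bound. It is also specific to \eqref{eq:rec}, and it would be useful to know whether limiting the growth of the variance estimates is enough to repair adaptive MALA.

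\newpage
\appendix
\begin{center}{\LARGE Supplement}\end{center}

\section{Change of variables and tools for the recursion}

Both proposals and the recursion commute with translations and with rescalings of coordinates. We may therefore take the target to be $\pi$, with its mode at $0$ and $U(0)=0$. Writing $R=1/\lambda=e^r$, the initial values become $V_{0,i}=R^2$ and $X_{0,i}=O(R)$ for $i\le k$. All other initial values are bounded. Except in the proof of Proposition \ref{prop:stable}, we set
\[
L=(\log r)^2,\qquad N=\lceil r^{3/(1-\kappa)}\rceil ,
\]
and take $r$ large. Thus $\Gamma_N$ is of order $r^3$, and $N^2e^{-cL}\to0$ for every $c>0$. Let $\Pi_t=\prod_{u\le t}(1-\gamma_u)$. Since $\sum\gamma_u^2<\infty$, we have $ce^{-\Gamma_t}\le\Pi_t\le e^{-\Gamma_t}$.

\begin{lemma}\label{lem:rec}
Fix a coordinate and omit its index. Put $D_t=X_t-\mu_t$, $\Delta_t=X_t-X_{t-1}$ and $E_t=V_t+D_t^2$. Then
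\begin{enumerate}
\item[(i)] $V_t/\Pi_t$ is non-decreasing;
\item[(ii)] $\gamma_tD_t^2\le V_t$ for $t\ge1$, and $\gamma_t\Delta_t^2\le CV_t$ for $t\ge2$;
\item[(iii)] $(E_t/\Pi_t)^{1/2}\le(E_{t-1}/\Pi_{t-1})^{1/2}+|\Delta_t|\,\Pi_{t-1}^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D_t=(1-\gamma_t)(D_{t-1}+\Delta_t)$ and $V_t=(1-\gamma_t)V_{t-1}+\gamma_tD_t^2$, which give (i) and (ii). They also give $E_t\le(1-\gamma_t)\{V_{t-1}+(D_{t-1}+\Delta_t)^2\}$, and (iii) follows from the triangle inequality in $\R^2$.
\end{proof}

\section{Proofs for Section \ref{sec:adapt}}

\begin{proof}[Proof of Proposition \ref{prop:universal}]
If $T<\infty$ then $R^2\Pi_T\le V_{T,1}\le C$ by Lemma \ref{lem:rec}(i).
\end{proof}

\subsection{Preliminaries for Theorem \ref{thm:mala}}

In this section $f\lesssim f'$ means $f\le e^{CL}f'$, and $f\asymp f'$ means that this holds in both directions. Powers of $N$ are absorbed by this notation. We put
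\[
\zeta=\sqrt r,\qquad \beta=2(1-\ab)\in[1/2,1),\qquad S=\log\sigma^2,\qquad v_i=\log V_i ,
\]
so that $L=o(\zeta)$ and $\zeta=o(r)$. Always $\{i,j\}=\{1,2\}$. For a proposal from $x$ to $y$, let $\Delta=y-x$, $g=\nabla U(x)$ and $g'=\nabla U(y)$. Then
\begin{equation}\label{eq:grad}
g_i=x_i+\rho x_j,\qquad g_j=(1-\rho^2)x_j+\rho g_i,\qquad g_i'=g_i+\Delta_i+\rho\Delta_j .
\end{equation}
Since $U$ is quadratic, the logarithm of the Hastings ratio is
\begin{equation}\label{eq:ratio}
\Lambda=\tfrac18\{h_1(g_1^2-g_1'^2)+h_2(g_2^2-g_2'^2)\}.
\end{equation}
Let $h=\mathrm{diag}(h_1,h_2)$, $B=h^{1/2}(\nabla^2U)h^{1/2}$ and $z=h^{1/2}g$. Then $8\Lambda=|z|^2-|(I-B/2)z+B\xi|^2$. If $\max_ih_i\le1/2$ then $0\preceq B\preceq I$, and so
\begin{equation}\label{eq:small}
8\Lambda\ge\tfrac34|B^{1/2}z|^2-2|B^{1/2}z||B^{1/2}\xi|-|B\xi|^2\ge-5|\xi|^2\max_ih_i .
\end{equation}

With probability tending to one, the following hold during the first $N$ iterations.
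\begin{enumerate}
\item[(G1)] Every proposal has $|\xi|\le L$, $J\ge e^{-L}$ and $\min(|\Delta_i|,|g_i'|)\ge e^{-L}h_i^{1/2}$ for $i=1,2$. For randomised MALA it also has $|h_1-2|\ge e^{-L}$.
\item[(G2)] Accepted proposals have $\alpha_t\ge e^{-L}$, and rejected ones have $\alpha_t\le1-e^{-L/2}$.
\item[(G3)] On every interval containing $n$ acceptances, $\sum\alpha_t\le2(n+L)$.
\item[(G4)] Among any $\lceil L\rceil$ consecutive iterations with $\sigma^2\max_iV_i\le1/2$, there is an acceptance with $J\ge1/2$.
\end{enumerate}
Indeed, given the past and $J$, both $\Delta_i$ and $g_i'$ are Gaussian with variance at least $h_i$. Hence (G1) and (G2) follow from union bounds, and so does (G4) in view of \eqref{eq:small}. For (G3), note that $\exp(\frac12\sum\alpha_t-n)$ is a supermartingale from any starting time.

The rest of the argument is deterministic on this event. We use three consequences.
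\begin{enumerate}
\item[(C1)] $h_i\asymp\sigma^2V_i$ and $|\Delta_i|\asymp h_i^{1/2}+h_i|g_i|$.
\item[(C2)] If $\sigma^2\max_iV_i\le e^{-L}$, then by \eqref{eq:small} the proposal is accepted and $S$ increases. One iteration reduces $\sigma^2V_i$ by at most a constant factor. So if $\sigma^2\max_iV_i\gtrsim1$ at some time, the next accepted proposal has $\max_ih_i\gtrsim1$.
\item[(C3)] On the clock, $S$ rises at rate at most $\beta$ and falls at rate at most $2\ab$. On an interval without acceptances it falls at rate $2\ab$, up to a total error $O(L)$.
\end{enumerate}

\begin{lemma}\label{lem:accept}
Every accepted proposal satisfies, for $i=1,2$,
\[
|g_i'|\le|g_i|+e^{CL}(1+|\Delta_j|),\qquad|\Delta_i|\lesssim1+|g_i|+|\Delta_j|,\qquad h_i\lesssim1+|\Delta_j| .
\]
\end{lemma}

\begin{proof}
We have $g_j^2-g_j'^2\le2|g_j|(|\Delta_i|+|\Delta_j|)$ and $h_j|g_j|\lesssim|\Delta_j|$. Thus (G2) and \eqref{eq:ratio} give
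\begin{equation}\label{eq:acc}
h_i(g_i'^2-g_i^2)\lesssim1+|\Delta_j|(|\Delta_i|+|\Delta_j|).
\end{equation}
The first claim is immediate from \eqref{eq:grad} if $h_i\le1$, and is trivial if $|g_i'|\le\max(1,|g_i|,|\Delta_j|)$. Otherwise $|\Delta_i|\le3|g_i'|$, and it follows on dividing \eqref{eq:acc} by $h_i|g_i'|$. The second claim follows from the first and \eqref{eq:grad}.

For the third we may assume $h_i\ge e^{CL}$ with $C$ large. The second claim and (C1) then give $h_i|g_i|\lesssim|\Delta_i|\lesssim1+|\Delta_j|$. By (G1) and \eqref{eq:acc}, $h_i^2\lesssim h_ig_i'^2\lesssim(1+|\Delta_j|)^2$.
\end{proof}

Call an accepted move \emph{silent for $j$} if $|\Delta_j|\le e^{-\zeta/4}V_j^{1/2}$. By Lemma \ref{lem:rec}, on an interval of clock length $u$ in which all moves are silent for $j$, the change in $v_j$ is $-u+O(L)$.

\subsection{Proof of Theorem \ref{thm:mala}}

Consider levels $\ell\in[\sqrt\eta\,r,r]$. We say that coordinate $i$ \emph{takes over at level $\ell$} at a time when
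\begin{equation}\label{eq:take}
|x_j|=e^\ell,\qquad|g_i|\le e^{\ell+\zeta},\qquad v_i-v_j\ge1.2\,\ell,\qquad S+v_i\ge0,
\end{equation}
and one of the following holds:
\begin{align*}
&\text{(a)}\quad S\le-\ell/2,\qquad v_j+2\ell+S/\beta\le-3\zeta;\\
&\text{(b)}\quad S\le2\zeta,\qquad v_i\ge2\ell-100\zeta,\qquad v_j\le100\zeta .
\end{align*}
Step 1 produces a takeover of type (a). Steps 2--4 lead from any takeover to a takeover of type (b) by the other coordinate. They use only the displayed conditions and the fact that the clock exceeds $r/2$, so implied constants do not accumulate. If a time sought in these steps does not occur by iteration $N$, the bounds in force persist until then.

\paragraph{Step 1: the first takeover.}
Let $G_p$ be the clock time of the $p$th acceptance, with $G_0=0$. We show by induction that, for each fixed $p$, this move is silent for coordinate 2, has $|\Delta_1|\asymp|g_1'|\asymp R$, and occurs at
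\begin{equation}\label{eq:Gp}
G_p=(r/\ab)\{1-(1+2\ab)^{-p}\}+O(L).
\end{equation}
While we wait for it, $|g_1|\asymp R$ and $|g_2|\lesssim R$. By Lemma \ref{lem:rec} and (C3), up to errors $O(L)$,
\[
S=-2\ab\Gamma,\qquad v_1=2r-(\Gamma-G_{p-1}),\qquad v_2=2r-\Gamma .
\]
In particular $\sigma^2V_1\ge e^{cr}$ at the start of the wait. For $p=1$ we have $g_2=0$ and $V_2\le V_1$. For $p\ge2$ we have $V_2/V_1\lesssim e^{-G_{p-1}}$. In both cases $|\Delta_2|\le e^{-cr}|\Delta_1|$ whenever $h_1\ge1$. The second bound of Lemma \ref{lem:accept} then gives $h_1\lesssim1$ at the acceptance, and (C2) gives $h_1\gtrsim1$. Hence $|\Delta_1|\asymp R$ and $(1+2\ab)G_p=2r+G_{p-1}+O(L)$, which is \eqref{eq:Gp}.

Next, $|\Delta_2|\lesssim1$ for $p=1$, and $|\Delta_2|\lesssim1+Re^{-G_{p-1}}$ for $p\ge2$. Compare this with $V_2^{1/2}\asymp Re^{-G_p/2}$. The move is silent because $G_p\le2r-cr$ and, for $p\ge2$, $G_p\le2G_{p-1}-cr$.

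To obtain $|g_1'|\asymp R$ it suffices that $|h_1-2|\gtrsim1$. For randomised MALA this is (G1). For MALA, whenever $h_1\in[2,4]$, \eqref{eq:ratio} reads
\[
8\Lambda=h_1^2g_1^2\{1-h_1(1+\rho^2V_2/V_1)/4+o(1)\}.
\]
This is positive on an interval $[2+c,2+2c]$, since $\rho^2<1$. As $h_1$ approaches this interval from above, it falls by at most a factor $1-o(1)$ per iteration. The acceptance therefore has $h_1\ge2+c$, and the induction is complete.

Just after acceptance $p$ we have $\ell=\log|x_2|=r+\log|\rho|+o(1)$ and $S+v_1\ge cr$. Letting $r\to\infty$ and then $p\to\infty$,
\[
\frac{v_1-v_2}{r}\to\frac1{\ab}\ge\frac43,\qquad\frac Sr\to-2,\qquad\frac{v_2+2\ell+S/\beta}{r}\to4-\frac1{\ab(1-\ab)}<0 .
\]
For a large fixed $p$ this is a takeover of type (a).

\paragraph{Step 2: the other coordinate is frozen.}
Let $i$ take over at level $\ell$, and let $u$ be the clock time since then. Suppose that all moves so far have been silent for $j$ and have had $|\Delta_j|\le1$. Then $v_i-v_j\ge1.2\ell-O(L)$, and $|g|\lesssim e^{\ell+\zeta}$ by Lemma \ref{lem:accept} and \eqref{eq:grad}. By (C1), the next accepted move has $|\Delta_j|\le e^{-\ell/10}(1+h_i)$. The third bound of Lemma \ref{lem:accept} gives
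\begin{equation}\label{eq:lead}
h_i\lesssim1,\qquad|\Delta_j|\le1 .
\end{equation}
Moreover $|\Delta_j|V_j^{-1/2}\lesssim e^{S/2}+e^{S+v_j/2+\ell+\zeta}$, so this move is also silent provided that
\begin{equation}\label{eq:silent}
S\le-\zeta,\qquad v_j+2\ell+2S\le-3\zeta+O(L).
\end{equation}

In case (b), \eqref{eq:lead} and Lemma \ref{lem:rec}(i) show that acceptances require $S\le u-2\ell+O(\zeta)$. Also $v_j\le-u+O(\zeta)$. Thus \eqref{eq:silent} holds at every acceptance until $u$ reaches $\ell$. At that time $S\le-\ell+O(\zeta)$. To see this, apply (C3) from the last acceptance or, if there is none, from the takeover, using $2\ab>1$. Since $v_j\le-\ell+O(\zeta)$ and $\beta<1$, the inequalities in (a) now hold.

Once (a) holds, $v_j+S/\beta$ cannot increase by more than $O(L)$ while moves are silent, by (C3). Also $2S\le S/\beta$ when $S\le0$. So \eqref{eq:silent} persists, and all moves are silent and satisfy \eqref{eq:lead}, until the first subsequent time $\tau_1$ at which $S>-\zeta$.

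Let $\tau_0$ be the last time before $\tau_1$ at which $S\le-2\zeta$. In case (b), the clock time from the takeover to $\tau_0$ is at least
\begin{equation}\label{eq:cycle}
\ell+\{\ell-O(\zeta)\}/\beta\ge2\ell .
\end{equation}

\paragraph{Step 3: coordinate $i$ settles.}
By (G3) there are at least two acceptances in $(\tau_0,\tau_1]$. We claim that just before the first of them
\begin{equation}\label{eq:quiet}
-2\zeta-1\le S\le-\zeta,\qquad V_j\le V_i\lesssim e^{2\zeta},\qquad|g_i|\lesssim e^{2\zeta}.
\end{equation}
In view of \eqref{eq:lead}, only the last bound needs proof.

Suppose first that $\sigma^2V_i>1/4$ at this time. By (C3) the second acceptance follows within clock time $\zeta$, and $V_i\lesssim e^{2\zeta}$ just before it. So $V_i\lesssim e^{3\zeta}$ just after the first, by Lemma \ref{lem:rec}(i). By (C1) and Lemma \ref{lem:rec}(ii), $|g_i|\lesssim|\Delta_i|\lesssim e^{3\zeta/2}$.

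Otherwise $\sigma^2V_i$ has crossed $[1/4,1/2]$ downwards since the takeover, by \eqref{eq:take}. The crossing takes clock time at least $c$. As $\Gamma\ge r/2$, it contains at least $cr^{\kappa/(1-\kappa)}$ consecutive iterations, which is of larger order than $rL$. Each of them increases $|g_i|$ by at most $L+1$. By (G4), one in every $\lceil L\rceil$ gives $|g_i'|\le\frac{15}{16}|g_i|+L+1$. Hence $|g_i|\lesssim1$ after the crossing, and this persists by Lemma \ref{lem:accept} and \eqref{eq:lead}. This proves \eqref{eq:quiet}.

Since $x_j$ has moved by at most $N$, \eqref{eq:grad} now gives $|x_i|=|\rho|e^\ell\{1+O(e^{-cr})\}$.

\paragraph{Step 4: coordinate $j$ takes over.}
Starting from \eqref{eq:quiet}, let $\tau_2$ be the first acceptance with $|\Delta_j|\ge e^{3\zeta}$. Before it, Lemmas \ref{lem:accept} and \ref{lem:rec}(iii) show that $|g_i|$, all accepted increments and both $V_1^{1/2},V_2^{1/2}$ are $\lesssim e^{3\zeta}$. By (C2), $S\ge-6\zeta-O(L)$.

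We also have $S\le\zeta$ before $\tau_2$. If not, consider its last passage from $\zeta-1$ to $\zeta$, beginning at iteration $t$ and lasting clock time $u'$. Over this passage $\sum\gamma\alpha\ge1/4+\ab u'$, so by (G3) there are at least $ct^\kappa(1+u')$ acceptances. By (C1) and Lemma \ref{lem:rec}(ii), each at least doubles $V_j/\Pi$. But $0\le\log(V_j/\Pi)\le C(\zeta+t^{1-\kappa}+u')$, a contradiction since $\kappa>1/2$ and $t\ge r$.

Let $F=|\Delta_j|$ at $\tau_2$. This move has $h_i\lesssim e^{7\zeta}$, hence $|\Delta_i|\lesssim e^{10\zeta}$, and $F\lesssim e^\ell$ by Lemma \ref{lem:accept}. Just after it,
\[
V_i\lesssim e^{20\zeta},\qquad V_j\asymp F^2,\qquad|g_i|\lesssim e^{7\zeta}F,\qquad\sigma^2V_j\gtrsim1 .
\]
If $F>e^{\ell-\zeta}$, coordinate $j$ has taken over, with type (b).

Otherwise $|g_j|\asymp e^\ell$ still holds, and we consider the next acceptance. It has $h_i\lesssim e^{20\zeta}F^{-2}h_j\le e^{14\zeta}h_j$, so (C2) gives $h_j\gtrsim e^{-14\zeta}$. By (C1),
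\[
|\Delta_i|\lesssim e^{24\zeta}h_j,\qquad|\Delta_j|\gtrsim e^\ell h_j .
\]
The second bound of Lemma \ref{lem:accept} forces $h_j\lesssim1$. After this move, therefore, $v_i\le49\zeta$, $v_j\ge2\ell-29\zeta$, $|g_j|\lesssim e^\ell$ and $S\le2\zeta$. By (C2) and (C3), the wait for it took clock time at most $2\ell/(1+2\ab)+O(\zeta)$. Hence $S\ge-1.2\ell-O(\zeta)$ and $S+v_j\ge0$. Again coordinate $j$ has taken over, with type (b).

In this step $x_i$ moved by at most $e^{O(\zeta)}$. The new level is thus $\ell+\log|\rho|+O(e^{-cr})$.

\paragraph{Conclusion.}
The successive levels are $\ell_n=r-n\log(1/|\rho|)+o(1)$. We have $|X|\ge cR$ before the first takeover, and $|X|\ge ce^{\ell_n}$ between takeovers $n$ and $n+1$. Summing \eqref{eq:cycle} over $n\ge2$ with $\ell_n\ge\sqrt\eta\,r$ gives $(1-\eta-o(1))r^2/\log(1/|\rho|)$. Until that clock time $|X|\ge cR^{\sqrt\eta}\ge R^\eta$, as claimed. Finally, if $T\le N$ then $|X_T|\le C\gamma_T^{-1/2}<R^\eta$ by Lemma \ref{lem:rec}(ii), which gives the bound on $\Gamma_T$. \qed

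\section{Proofs for Section \ref{sec:barker}}

\subsection{The Barker kernel}

Let $\varphi_s$ be the density of $N(0,\mathrm{diag}(s_i^2))$, and write $w=y-x$ and $g=\nabla U$. Accepted moves from $x$ have density $\varphi_s(w)a(x,y)$, where
\[
a(x,y)=b(x,y)\min(1,e^\Lambda),\qquad b(x,y)=\prod_{i=1}^d\frac2{1+e^{w_ig_i(x)}},\qquad e^\Lambda=\frac{\pi(y)b(y,x)}{\pi(x)b(x,y)} .
\]
The function $a$ does not depend on $s$, and $\pi(x)a(x,y)$ is symmetric.

\begin{lemma}\label{lem:kernel}
Under Condition \ref{cond:convex} the following hold.
\begin{enumerate}
\item[(i)] $a(x,y)\le2^d\min\{1,e^{U(x)-U(y)}\}$, and $a$ has local Lipschitz constant at most $C(|x|+|y|)$.
\item[(ii)] $|\partial\Lambda/\partial w_i|\le3M|w|$. Hence $\Lambda\ge-C|w|^2$, and $a(x,y)\ge1/2$ if $|w|\le c/(1+|x|)$.
\item[(iii)] Suppose that $w_jg_j(x)\le0$ for all $j$, that $|w_i|\le|g_i(x)|/(4M)$, and that $|w_j|\le m|w_i|/(2dM)$ for $j\ne i$. Then $a(x,y)\ge1$ and $U(y)\le U(x)-|w_ig_i(x)|/2$.
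\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $b\le2^d$ and $|g(x)|\le M|x|$. With $\psi(z)=1/(1+e^{-z})$,
\[
\frac{\partial\Lambda}{\partial w_i}=g_i(x)\psi(w_ig_i(x))-g_i(y)\psi(w_ig_i(y))+\sum_jw_j\psi(-w_jg_j(y))\,\partial_ig_j(y).
\]
The map $z\mapsto z\psi(w_iz)$ is 2-Lipschitz, which gives (ii).

In (iii) we have $b(x,y)\ge1$ and $|w|^2\le2w_i^2$, and the bound on $U(y)$ is Taylor's inequality. Strong convexity and $2/(1+e^z)\ge e^{-z_+}$ give
\[
e^{U(x)-U(y)}b(y,x)\ge\exp\Big\{m|w|^2/2-\sum_j(w_jg_j(y))_+\Big\}.
\]
The term $j=i$ vanishes, as $g_i$ does not change sign. Each other term is at most $M|w_j||w|\le m|w|^2/(2d)$. So the right-hand side is at least one.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable}}

Put $\bar w=L\bar s$ and $c_n=K^{2n+2}\bar w^2$, where $K=K(d,m,M)$ is large. For $I\subseteq\{1,\dots,d\}$, let $U_I(x)$ be the minimum of $U$ over the coordinates in $I$, and let $Q_I=U-U_I$. As a function of the remaining coordinates, $U_I$ satisfies Condition \ref{cond:convex}. Its gradient is that of $U$ at the partial minimiser, so $|\nabla Q_I|\le M(2Q_I/m)^{1/2}$. Define
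\[
H_I=U_I+c_{|I|},\qquad H=\max_IH_I,\qquad\Psi=\sum_Ie^{H_I/6}.
\]
Kill the chain, setting $\Psi=0$, if it accepts a move with $|w|>\bar w$ or $U(y)>U(x)+L$. By Lemma \ref{lem:kernel}(i) this has probability at most $Ce^{-L}$ per iteration.

Fix $x$ and $I$, and put $n=|I|$ and $u=H(x)-H_I(x)$. Since $U\le H$, we have $Q_I(x)\le u+c_n$.

\emph{Case $u>c_n$.} Any surviving move has
\[
U_I(y)-U_I(x)\le L+C\bar w\sqrt u+M\bar w^2\le u/2 .
\]
Whether or not the proposal is accepted, the next value of $e^{H_I/6}$ is at most $e^{-c_0/12}\Psi(x)$.

\emph{Case $u\le c_n$.} For $i\notin I$ we have $U_I-U_{I\cup\{i\}}\ge c_{n+1}-2c_n\ge c_{n+1}/2$ at $x$. Strong convexity gives $|\partial_iU_I|\ge(mc_{n+1})^{1/2}$, while $|\partial_iQ_I|\le2M(c_n/m)^{1/2}$. For large $K$ it follows that
\begin{equation}\label{eq:steep}
|g_i-\partial_iU_I|\le|g_i|/2,\qquad|g_i|\ge\sqrt m\,K\bar w\qquad(i\notin I).
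\end{equation}
Fix the magnitudes $|w_1|,\dots,|w_d|$, with $|w|\le\bar w$, and weight the $2^d$ choices of signs by $a(x,x+w)$. Take $i\notin I$ and put $z=|w_ig_i|$. Changing $w_i$ from the downhill to the uphill sign multiplies $b$ by $e^{-z}$. By Lemma \ref{lem:kernel}(ii) and \eqref{eq:steep}, it changes $\Lambda$ by at most $6M\bar w|w_i|\le z/2$. So, given the other signs, the odds of the uphill sign are at most $e^{-z/2}$.

Let $f_i=\exp\{(w_i\partial_iU_I+Mw_i^2/2)/6\}$. Since $|w_i\partial_iU_I|\in[z/2,3z/2]$, the conditional mean of $f_i$ is at most
\[
e^{Mw_i^2/12}\,\frac{\cosh(z/6)}{\cosh(z/4)}\le\exp\{Mw_i^2/12-c\min(z,z^2)\}\le1 .
\]
The last inequality uses $w_i^2\le(C/K)\min(z,z^2)$, which follows from \eqref{eq:steep}. Multiplying the weights by $f_i$ thus does not increase their total, and it leaves the conditional odds of every other sign unchanged. Do this for each $i\notin I$ in turn. As $e^{\{U_I(y)-U_I(x)\}/6}\le\prod_{i\notin I}f_i$, the expected next value of $e^{H_I/6}$ is at most its current value.

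Summing over $I$, the expected next value of $\Psi$ is at most $(1+2^de^{-c_0/12})\Psi\le(1+e^{-L})\Psi$. We may assume $Ne^{-L}\le1$. By the maximal inequality for supermartingales, $\Psi$ exceeds $e^L\Psi(X_0)$ by time $N$ with probability at most $e^{1-L}$. Since $U\le6\log\Psi\le U+c_d+6d\log2$, the result follows. \qed

\subsection{Lemmas used to prove Theorem \ref{thm:barker}}

Both lemmas hold for all large $r$, and involve $\lambda$ only through $r$. The first says that coordinates with moderate step-sizes average out, conditionally on coordinates with much smaller ones.

\begin{lemma}\label{lem:avg}
For each $p\ge1$ there are $q,c>0$ with the following property. Let $A\subseteq\{1,\dots,d\}$ be non-empty, and let $r\le\tau\le\tau'\le N$ be stopping times such that, for $\tau\le t<\tau'$,
\[
|X_t|,|\mu_t|,\sigma_t\le L^p,\qquad L^{-p}\le s_{t,i}\le L^p\ \ (i\in A),\qquad s_{t,i}\le L^{-q}\ \ (i\notin A).
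\]
Let $F_t$ be $\alpha_{t+1}$, or one of $X_{t,i}$, $X_{t,i}^2$, $D_{t,i}^2$ with $i\in A$. Let $\bar F_t$ be its mean when $X_{t,A}$ is redrawn from $\pi(\cdot\mid X_{t,A^c})$ with $(\mu_t,V_t,\sigma_t)$ held fixed. Then, with probability at least $1-r^{-c}$, every interval $I\subseteq[\tau,\tau')$ satisfies
\begin{equation}\label{eq:avg}
\Big|\sum_{t\in I}\gamma_t(F_t-\bar F_t)\Big|\le L^{-1}\sum_{t\in I}\gamma_t+r^{-c}.
\end{equation}
\end{lemma}

\begin{proof}
Exponents denoted by $C$ may depend on $p$ but not on $q$. Divide time into blocks of $n$ iterations, where $n$ is a power of $L$ chosen below, and condition on the past at the start of a block. We have $\gamma_t\le r^{-1/2}$, and $V_i\ge L^{-4p}$ for $i\in A$. By Proposition \ref{prop:stable} and \eqref{eq:rec}, the following hold throughout the block outside an event of probability $e^{-L/2}$: $|X|\le L^{p+2}$; $|\xi|\le L$; the quantities $\mu$, $\log\sigma$ and $\log V_i$ for $i\in A$ change by at most $r^{-1/3}$; and the step-sizes outside $A$ stay below $2L^{-q}$.

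Freeze the step-sizes and $X_{A^c}$ at their initial values. Let $P$ be the resulting Barker kernel on the ball of radius $L^{p+2}$ in $\R^A$, with moves out of the ball rejected. It is reversible for the restriction $\tilde\pi$ of $\pi(\cdot\mid X_{A^c})$ to the ball, whose density lies between $\exp(-L^C)$ and a constant. By Lemma \ref{lem:kernel}(ii), $P$ has density at least $L^{-C}$ between points within distance $L^{-p-3}$.

Cut the segment between two points $x,y$ of the ball into $n'\le L^C$ equal pieces of at most that length. By log-concavity, $\tilde\pi(x)\tilde\pi(y)\le C\tilde\pi(z)$ for $z$ on the segment. The map from $(x,y)$ to the endpoints of a given piece has Jacobian $(n')^{-|A|}$. The Cauchy--Schwarz inequality therefore yields
\[
\mathrm{Var}_{\tilde\pi}(f)\le L^C\iint_{|z-z'|\le L^{-p-3}}\{f(z)-f(z')\}^2\,\tilde\pi(z)\,dz\,dz',
\]
so $P$ has spectral gap at least $L^{-C}$. From any point it moves with probability at least $L^{-C}$, and after a move its law has density at most $\exp(L^C)$ relative to $\tilde\pi$. Hence $(I+P)/2$ is within $e^{-L}$ of $\tilde\pi$ in total variation after $n_0=L^C$ steps, from any start.

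Let $\nu$ be the average over the block of the conditional laws of $X_{t,A}$, with any mass outside the ball moved to the origin. By Lemma \ref{lem:kernel}(i) and the first paragraph, the true transitions of $X_A$ differ from $P$ by at most $nL^{C-q}$ in expected total variation. Telescoping gives $\|\nu P-\nu\|_{TV}\le1/n+nL^{C-q}$, and so
\[
\|\nu-\tilde\pi\|_{TV}\le e^{-L}+n_0(1/n+nL^{C-q}).
\]
Choosing $n$ and then $q$ makes this smaller than any prescribed power of $1/L$.

Truncate $F_t$ at $\pm L^{2p+5}$, which does not alter it before $\tau'$. The restriction to the ball and the variation of $\bar F_t$ within a block are negligible by the same estimates. So we can arrange that the conditional mean of the block average of $F_t$ is within $1/(2L)$ of the initial $\bar F_t$, and that $\bar F_t$ varies by less than $1/(4L)$. The centred block sums, weighted by $\gamma_t$, are martingale differences with total variance at most $nL^C\sum_{t\ge r}\gamma_t^2\le nL^Cr^{1-2\kappa}$. Doob's inequality gives \eqref{eq:avg}, since incomplete blocks contribute at most $nL^Cr^{-\kappa}$.
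\end{proof}

The recursions for $\mu_t$ and $V_t$ give time $u$ the weight $\gamma_u\Pi_t/\Pi_u$. We call a sum with these weights a \emph{discounted average}. The weights sum to at most one, and $\Pi_t/\Pi_u$ increases with $u$. Summation by parts in \eqref{eq:avg} shows that replacing $F$ by $\bar F$ changes a discounted average by at most $L^{-1}$ times its total weight, plus $r^{-c}$.

We also record that, for $i\in A$,
\begin{equation}\label{eq:means}
\overline{D_i^2}\ge1/M,\qquad\overline{X_i^2}\le C(1+|X_{A^c}|^2),\qquad1-C\max_js_j^2\le\overline{\alpha_{t+1}}\le C/s_i+o(1).
\end{equation}
The first two hold because the conditional variances lie in $[1/M,1/m]$ and the conditional mode has norm at most $C|X_{A^c}|$. The lower bound on the acceptance rate follows from Lemma \ref{lem:kernel}(ii). For the upper bound, Chebyshev's inequality shows that the conditional density and its translate by $w$ overlap in mass at most $8/(mw_i^2)$. Now apply Lemma \ref{lem:kernel}(i) and integrate over $w$.

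The second lemma says that a variance estimate which is far too small grows quickly.

\begin{lemma}\label{lem:grow}
For each $p\ge1$ there are $q$ and a fixed power $B$ of $L$ with the following property. Put $Z_t=V_{t,i}+B\gamma_tD_{t,i}^2$. If $r\le t<N$, if $|X_t|$, $\sigma_t$, $1/\sigma_t$ and $\max_js_{t,j}$ are at most $L^p$, and if $s_{t,i}\le L^{-q}$, then, given the past,
\[
\E\log Z_{t+1}-\log Z_t\ge\gamma_{t+1}L/16,\qquad\E Z_{t+1}^{1/2}-Z_t^{1/2}\ge\gamma_{t+1}|D_{t,i}|/16 .
\]
\end{lemma}

\begin{proof}
Omit the indices $t$ and $i$, and write $\gamma=\gamma_{t+1}$ and $\Delta=X_{t+1,i}-X_{t,i}$. For some $G=L^{C(p)}$,
\[
|\Delta|\le s|\xi_i|,\qquad\E\Delta^2\ge s^2/G,\qquad|\E\Delta|\le Gs^2 .
\]
The second bound follows from Lemma \ref{lem:kernel}(ii), keeping only moves with $|w|\le cL^{-p}$. The third follows on pairing $w_i$ with $-w_i$ and using the Lipschitz bound on $a$.

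Take $B=2GL^{2p+1}$ and put $\chi=B\gamma_t+\gamma/2$, so that $B\gamma\le\chi\le2B\gamma$. Let $Z'=V+\chi D^2$, which lies in $[Z,2Z]$. For large $r$ we have $(1+B)\gamma(1-\gamma)\ge\chi$, and so the recursion gives
\[
Z_{t+1}\ge(1-\gamma)\{V+\chi(D+\Delta)^2\}=(1-\gamma)Z'(1+u),\qquad u=\chi(2D\Delta+\Delta^2)/Z' .
\]
If $|\xi_i|\le L$ then $|u|\le\sigma L\sqrt\chi+\chi\sigma^2L^2\le1/2$, and $\log(1+u)\ge u-u^2$. In any case $1+u\ge V/Z'\ge1/(2+2B)$ by Lemma \ref{lem:rec}(ii). Hence $\E\log(1+u)\ge\E u-\E u^2-o(\gamma)$.

Using $s^2=\sigma^2V$, we find
\[
\E u^2\le8\chi^2\sigma^2D^2/Z'+6\chi^2\sigma^4=o(\gamma)(1+D^2/Z').
\]
Also $\E u\ge\chi s^2(1/G-2G|D|)/Z'$. If $q$ is large enough that $s^2\le1/(32BG^3)$, then
\[
2\chi G|D|s^2\le\gamma D^2/8+8\chi^2G^2s^4/\gamma\le\gamma D^2/8+\chi s^2/(2G).
\]
Finally $\log(Z'/Z)\ge\gamma D^2/(2Z')$ and $\chi s^2/(2G)\ge\gamma LV$. Collecting terms, and using $\chi L\le1/8$,
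\[
\E\log Z_{t+1}-\log Z\ge-2\gamma+\gamma\,\frac{D^2/4+LV}{Z'}\ge\frac{\gamma}{16}\Big(L+\frac{D^2}{Z}\Big).
\]
This gives the first claim. The second follows from $e^{z/2}\ge1+z/2$ and $Z^{1/2}+D^2Z^{-1/2}\ge2|D|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barker}}

Call coordinates $1,\dots,k$ \emph{thin} and the others \emph{wide}. In each step we list some bounds, stop the process when one first fails, and show that this is unlikely to happen before the step ends. Step 1 fails with probability at most $\delta/2$ when $t_0$ is large. The other steps fail with probability $o(1)$ as $\lambda\downarrow0$.

\paragraph{Step 1: reaching the mode.}
Let $\omega_t=\sigma_tR\Pi_t^{1/2}$, and let $t_1$ be the first time that $\omega_t\le L^3$. Thin coordinates have $s_{t,i}=\omega_tW_{t,i}^{1/2}$, where $W_{t,i}=V_{t,i}/(R^2\Pi_t)\ge1$. Put $L_t=\log^2(t+t_0)$, and divide time into blocks, the one starting at $t$ having length $\lceil L_t\rceil$. The clock length of a block tends to zero uniformly as $t_0\to\infty$. For $t\le t_1$ we maintain the bounds
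\begin{equation}\label{eq:anneal}
\sigma_t\le e\sigma_0e^{-\ab\Gamma_t/2},\qquad U(X_t)\le\begin{cases}C_0\omega_t^2&\text{in the first block,}\\ \epsilon_0^2\omega_t^2&\text{afterwards.}\end{cases}
\end{equation}
Here $C_0\ge1+2U(X_0)/\omega_0^2$ is a constant and $\epsilon_0\in(0,1)$ is chosen below. Constants in this step do not depend on $t_0$ unless indicated. The first bound implies $\Gamma_t\le2r/(1+\ab)+C$, and so $L_t\le CL$ for small $\lambda$.

We first draw some consequences of \eqref{eq:anneal}. Since $\log\omega_t$ falls at clock rate at most $\ab+1/2<1$, up to a bounded total error, the recursion for $\mu$ gives $|\mu_t|+|D_t|\le C\omega_t$. Therefore
\[
W_{t,i}=1+\sum_{u\le t}\frac{\gamma_uD_{u,i}^2}{R^2\Pi_u}\le1+C\sum_{u\le t}\gamma_u\sigma_u^2\le K
\]
for a constant $K$. By Lemma \ref{lem:kernel}(i), outside an event of probability $C\sum_te^{-L_t}$, every iteration has $|\xi|\le L_t$ and raises $U$ by at most $L_t$. For a wide coordinate, Lemma \ref{lem:rec}(iii) then gives
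\[
E_t/\Pi_t\le C\prod_{u\le t}(1+\sigma_{u-1}L_u)^2\le C(t_0).
\]
Its increments are summable, so its position and its entries of $\mu_t$ and $V_t$ are at most $C(t_0)$. Its step-size is at most $C(t_0)\omega_t/R$.

Next we check the first bound. After the first block, Lemma \ref{lem:kernel}(i) and $s_{t,1}\ge\omega_t$ give
\[
\E(\alpha_{t+1}\mid\text{past})\le2^d\int\varphi_{s_t}(w)\,\mathbf 1\{U(X_t+w)\le2\epsilon_0^2\omega_t^2\}\,dw+2^de^{-\epsilon_0^2\omega_t^2}\le C\epsilon_0+o(1).
\]
Fix $\epsilon_0$ so that this is at most $\ab/2$. The martingale part of $\log\sigma_t$ has variance at most $\sum\gamma_t^2\le Ct_0^{1-2\kappa}$. By Doob's inequality the first bound in \eqref{eq:anneal} fails with probability at most $Ct_0^{1-2\kappa}$.

For the second bound, suppose $U(X_t)\ge\epsilon_0^2\omega_t^2/4$. The wide coordinates are $o(\omega_t)$, so by strong convexity some thin coordinate has $c\omega_t\le|g_i(X_t)|\le C\omega_t$. Apply Lemma \ref{lem:kernel}(iii) with $|w_i|\ge|g_i|/(8M)$. As thin step-sizes lie in $[\omega_t,K^{1/2}\omega_t]$, with probability at least $c$ the next move lowers $U$ by at least $c\omega_t^2$. A block can contain only boundedly many such moves, because the total increase of $U$ in it is $O(L^2)=o(\omega_t^2)$. So, except with probability $Ce^{-cL_t}$, the block contains a time with $U<\epsilon_0^2\omega^2/4$. From then until the end of the next block, $U\le\epsilon_0^2\omega^2$. The same bound on the increase of $U$ covers the first block.

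The failure probabilities sum to at most $\delta/2$ for large $t_0$. At time $t_1$ we have $r/2\le\Gamma_{t_1}\le2r/(1+\ab)+C$, so $t_1\ge r$, and $|X|+|\mu|\le CL^3$. From now on $t_0$ is fixed.

\paragraph{Step 2: forgetting the initial variances.}
Let $t_2$ be the first time that $R^2\Pi_t\le L^{q_0}$, for a large constant $q_0$. Then $t_2>t_1$ and $\Gamma_{t_2}\le2r$. On $[t_1,t_2]$ we maintain
\[
c_1\le\omega_t\le2L^3,\qquad|X_t|\le L^6,
\]
where $c_1$ is a small constant. These bounds imply $|\mu_t|\le L^6$. They also give $W_{t,i}\le K+CL^{12-q_0}\le K+1$ for thin coordinates, $V_{t,i}\le CL^{12}$ for wide ones, and $\sigma_t\le CL^{3-q_0/2}$.

All step-sizes are therefore at most $L^4$, and Proposition \ref{prop:stable} preserves the bound on $X_t$. If $q_0$ is large, Lemma \ref{lem:avg} applies with $p=6$ and $A=\{1,\dots,k\}$. The increments of $\log\omega_t$ are $\gamma_t(\alpha_t-\ab-1/2)+O(\gamma_t^2)$. By \eqref{eq:avg} and \eqref{eq:means}, their sum is at most $o(1)$ over any interval on which $\omega_t\ge L^3$. Since $\ab<1/2$, it is at least $-o(1)$ over any interval on which $\omega_t\le2c_1$. This preserves the bounds on $\omega_t$.

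\paragraph{Step 3: recovery of the wide coordinates.}
Say that $\mathcal H(A,p)$ holds if $|X|$, $|\mu|$, $\sigma$, $1/\sigma$ and $\max_iV_i$ are at most $L^p$, and $V_i\ge L^{-p}$ for $i\in A$. At time $t_2$ it holds with $A=\{1,\dots,k\}$ and a constant $p\ge1$.

Suppose that $\mathcal H(A,p)$ holds at a stopping time with $\Gamma\le3r$, and that $A$ is not the full set. We show that, after a clock time of expectation $O(r/L)$, it holds with a larger set and a larger constant depending only on $p$.

Let $\theta=L^{-q'}$ for a large constant $q'$, and run until some $i\notin A$ has $V_i\ge\theta$. This may be immediate. Meanwhile we maintain
\begin{equation}\label{eq:boot}
|\mu|^2,\ \max_iV_i\le C_1L^{2p},\qquad\min_{i\in A}V_i\ge\tfrac12L^{-p},\qquad\tfrac12L^{-p-1}\le\sigma\le2L^p,\qquad|X|\le L^{2p+3},
\end{equation}
where $C_1$ is a large constant. If $q'$ is large, Lemmas \ref{lem:avg} and \ref{lem:grow} apply with $2p+3$ in place of $p$, and $B\theta\to0$.

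Take $i\notin A$. Initially $\log Z\ge-3r-C$, by Lemma \ref{lem:rec}(i). When we stop, $\E Z\le CB\theta$, because $Z\le(1+B)V_i$. Optional stopping in Lemma \ref{lem:grow} shows that the expected clock time is $O(r/L)$, and that
\[
\E\sum_t\gamma_{t+1}|D_{t,i}|\le C(B\theta)^{1/2}\to0 .
\]
Since $\mu_t-\mu_{t-1}=\gamma_tD_t/(1-\gamma_t)$, with probability $1-o(1)$ the entry $\mu_i$ changes by at most one. The discounted average of $D_i^2$ is at most $V_i$. Hence the discounted average of $|X_{A^c}|^2$ is at most $CL^{2p}$, with $C$ independent of $C_1$.

Now take $i\in A$. By Lemma \ref{lem:avg} and \eqref{eq:means}, the discounted average of $X_i^2$ is at most $CL^{2p}$. The same bound follows for $\mu_i^2$ and $V_i$, again with $C$ independent of $C_1$. Likewise $V_i\ge\min(L^{-p},1/M-1/L)-2r^{-c}$.

If $\sigma\ge L^p$ then $s_i\ge L^{p/2}/2$ for $i\in A$, so the mean acceptance rate in \eqref{eq:means} is $o(1)$. If $\sigma\le L^{-p-1}$ then all step-sizes are $O(1/L)$, so it is $1-o(1)$. As in Step 2, \eqref{eq:avg} preserves the bounds on $\sigma$. Finally, the step-sizes are at most $L^{2p+1}$, so Proposition \ref{prop:stable} gives $|X|\le CL^{2p+2}$.

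Thus \eqref{eq:boot} holds until a new coordinate reaches $\theta$, with probability $1-o(1)$, and we add that coordinate to $A$. After at most $d-k$ repetitions $A$ is the full set. By Markov's inequality, the total clock time used is at most $r/(2\log r)$ with probability $1-o(1)$.

\paragraph{Step 4: convergence.}
With $A$ the full set, the argument just given maintains \eqref{eq:boot} up to time $N$. Lemma \ref{lem:avg} now averages with respect to $\pi$ itself, so that $\overline{X_i}=\mu_i^*$ and $\overline{D_i^2}=V_i^*+(\mu_i-\mu_i^*)^2$. After clock time $\sqrt r$ the initial values have been forgotten, and
\[
|\mu_t-\mu^*|+|V_t-V^*|\le C/L
\]
from then until time $N$. By \eqref{eq:means} there is a constant $K'$ such that the mean acceptance rate exceeds $(1+\ab)/2$ when $\sigma\le1/K'$, and is below $\ab/2$ when $\sigma\ge K'$. By \eqref{eq:avg}, $\sigma_t$ enters $[1/K',K']$ within clock time $O(\log L)$, and then remains in $[1/(2K'),2K']$.

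It remains to pass beyond $N$. On each interval $[n,2n]$, with $n=2^jN$ and $j\ge0$, apply Lemma \ref{lem:avg} and Proposition \ref{prop:stable} with $r$ replaced by $n$ and $L$ by $\log^2n$. While the step-sizes are bounded, $U$ increases by at most $C\log^4n$ on this interval. Summing over intervals gives $|X_t|\le(\log t)^C$, so a single value of $p$ serves for all of them. The failure probabilities and the additive errors in \eqref{eq:avg} are $O(n^{-c})$, and their sums over $j$ tend to zero as $\lambda\downarrow0$.

Consequently, with probability $1-o(1)$, $\sigma_t$ remains in $[1/(3K'),3K']$ for ever, and $|\mu_t-\mu^*|+|V_t-V^*|$ remains below $C/L$. The latter also tends to zero, because the coefficient $1/\log^2n$ in \eqref{eq:avg} does. This proves (ii). Adding the clock times gives $\Gamma_T\le2r+r/(2\log r)+\sqrt r+1\le2r+r/\log r$, which is (i). \qed

\end{document}
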